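\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Zer}{Zer}

\begin{document}

\begin{frontmatter}

\title{Open loop averaging of cocoercive flows:\\ a bounded number of restarts cannot beat the exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the time scaling and averaging technique of Attouch, Bo\c t and Nguyen can accelerate the flow $\dot z+M(z)=0$ of a cocoercive operator on a Hilbert space. The flow is run $n$ times, for a total time $T$. Each new starting point, as well as the output, is an average of the previous trajectories with deterministic, possibly signed, weights fixed in advance. We measure the residual $\|M(x)\|$ in the worst case over all operators and dimensions. Its optimal order is $T^{-1/2}$ for one run and $T^{-3/4}$ for two. Our main result is a lower bound of order $24^{-n}T^{-3/4}$ for $n$ runs, so that no fixed number of further restarts improves the exponent. For $3/4<p<1$, a number of runs of order $\log T$ is necessary and sufficient to obtain the rate $T^{-p}$. The proof constructs one vector field which is cocoercive for several scalar products, and shows that no reachable point has a small residual for all of them. The lower bound fails if an averaging window may be chosen at random or with the help of the norm. The exponent $3/4$ is also optimal for the iteration of a firmly nonexpansive map, with prescribed weights and a fixed number $n\geq2$ of runs.
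\end{abstract}

\begin{keyword}
cocoercive operator \sep time scaling \sep averaging \sep restarting \sep open loop control \sep lower bounds \sep proximal point algorithm

\MSC[2020] 37N40 \sep 47H05 \sep 47H20 \sep 65B99 \sep 65K15 \sep 90C60
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space. This paper concerns the limits of a family of dynamical methods for solving $M(x)=0$, under the standing hypothesis
\begin{equation*}
(\mathcal A)\ \begin{cases}
M:\cH\to\cH \text{ satisfies } \langle M(x)-M(y),x-y\rangle\geq\frac12\|M(x)-M(y)\|^2 \text{ for all } x,y\in\cH;\\[1mm]
\Zer M:=M^{-1}(0)\neq\emptyset .
\end{cases}
\end{equation*}
The first condition says that $I-M$ is nonexpansive. A $\rho$-cocoercive operator is brought to this form by multiplying it by $2\rho$. The basic dynamic is the cocoercive flow
\begin{equation}\label{CF}
\dot z(t)+M(z(t))=0,
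\end{equation}
along which $\|M(z(t))\|=o(t^{-1/2})$, see Bo\c t and Csetnek \cite{BC}.

Attouch, Bo\c t and Nguyen \cite{ABN} derive inertial dynamics from first-order flows by two operations: a change of time $t=\tau(s)$, with $\tau(s)$ proportional to $s^2$, and an average of the rescaled trajectory. For the gradient of a convex function, Jensen's inequality then gives the rates of Nesterov's method. For a cocoercive operator, their time scaling leads to the case $\beta=1$ of
\begin{equation}\label{inertial}
\ddot y(s)+\frac{\alpha}{s}\dot y(s)+\frac{\beta s}{\alpha+1}\frac{d}{ds}\big(M(y(s))\big)+M(y(s))=0,
\end{equation}
with residual $o(1/s)$ when $\alpha>1$. The case $\beta=2$ is a Fast OGDA system of Bo\c t, Csetnek and Nguyen \cite{BCN}, with residual $o(1/s^2)$ when $\alpha>3$. It is asked in \cite[Subsection 5.1]{ABN} whether time scaling and perturbation arguments can recover the faster rate. In the original time, this means improving the exponent from $1/2$ to $1$.

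The exponent $1$ is reached when the trajectory is pulled toward an anchor at every instant, see Suh, Park and Ryu \cite{SPR} and Bo\c t and Nguyen \cite{BN}. The discrete counterpart is Halpern's iteration \cite{Hal}, which takes an average at each of its $N$ steps and has residual $\cO(1/N)$ \cite{SS,Lie}. Park and Ryu \cite{PR} proved that no deterministic method does better. At the other extreme, the proximal point algorithm takes no average and has worst-case residual of order $N^{-1/2}$ \cite{GY}. Means of a single trajectory are the subject of nonlinear ergodic theory, see \cite{BB}, and \cite{FK} for rates. Restarting from such means is an effective tool for primal-dual methods, and has been analyzed under sharpness or error bound conditions \cite{AHLL,Fer}.

We ask what can be obtained under $(\mathcal A)$ alone from the unperturbed flow \eqref{CF} and a few averages. As in the open loop approach of \cite{ABN}, the weights are deterministic and prescribed. We allow them to be signed, and we allow the flow to be restarted from an average. For a total flow time $T$, and in the worst case over operators and dimensions, the answer is as follows.
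\begin{center}
\begin{tabular}{lcc}
\hline
number of runs of the flow & residual & residual when $T\asymp s^2$\\
\hline
one & $\Theta(T^{-1/2})$ & $\Theta(s^{-1})$\\
any fixed $n\geq2$ & $\Theta(T^{-3/4})$ & $\Theta(s^{-3/2})$\\
$\Theta(\log T)$, necessary and sufficient & $T^{-p}$, \ $3/4<p<1$ & $s^{-2p}$\\
\hline
\end{tabular}
\end{center}
In particular, a bounded number of open loop time scalings and averagings cannot give the rate of Fast OGDA. We do not consider external perturbations of the flow.

The main contribution is the lower bound in the last two lines. The closest published bound that we know for such schemes is the general discrete bound of order $1/N$ in \cite{PR}, see also \cite{CC} for normed spaces. The shifts and rotations on which these lower bounds and that of \cite{GY} are built cannot give more here, because one average already yields the exponent $1$ for every affine operator. We keep two classical ingredients: the shift and its relation to random walks \cite{CSV,CC}, and the principle that a coordinate which has not been reached remains zero \cite{Nes,CDHS}. To these we add nonlinear couplings between shifts, which eliminate the runs one at a time, and a scalar product which is selected only at the end of the argument.

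\section{Time scaling, averaging and restarting}

\subsection{Classical facts concerning the cocoercive flow}

We write $S(t)x$ for the solution of \eqref{CF} with $z(0)=x$. Differentiating the squared distance between two solutions and using $(\mathcal A)$ gives
\begin{equation}\label{dissip}
\|S(t)x-S(t)y\|^2+\int_0^t\|M(S(u)x)-M(S(u)y)\|^2\,du\leq\|x-y\|^2 .
\end{equation}
Thus $S(t)$ is nonexpansive. Applying this with $y=S(h)x$ and letting $h\downarrow0$ shows that $t\mapsto\|M(S(t)x)\|$ is nonincreasing. With $y=z_*\in\Zer M$ in \eqref{dissip}, we get
\begin{equation}\label{basic}
\|M(S(t)x)\|\leq t^{-1/2}\|x-z_*\| .
\end{equation}
For $w>0$, the averaging operator
\[
A_wx:=\frac1w\int_0^wS(t)x\,dt
\]
is nonexpansive and fixes the zeros of $M$. If $M$ is affine, then $M(A_wx)=(x-S(w)x)/w$, whose norm is at most $2\|x-z_*\|/w$.

\subsection{Open loop schemes}

Let $y(s)=S(\tau(s)-\tau(s_0))x_0$ be a rescaled trajectory. The averaging equation of \cite{ABN},
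\[
\dot x(s)+\frac{\alpha-1}{s}\big(x(s)-y(s)\big)=0,\qquad x(s_0)=x_0,
\]
expresses $x(s)$ as the integral of $t\mapsto S(t)x_0$ against a probability measure on $[0,T]$, where $T=\tau(s)-\tau(s_0)$. Neither $T$ nor the measure depends on $M$. Another time scale, or further averages of $x(\cdot)$, would only change these two objects. We take $T$ as the cost, since it is invariant under time scaling and corresponds to the number of iterations in Section \ref{sec:discrete}. The next definition allows the procedure to be repeated.

\begin{definition}\label{def:scheme}
An \emph{open loop scheme with $n$ runs and budget $T$} consists of lengths $T_0,\dots,T_{n-1}\geq0$ with sum at most $T$, and finite signed Borel measures $\mu_{j,i}$ on $[0,T_i]$, $0\leq i<j\leq n$, such that $\sum_{i<j}\mu_{j,i}([0,T_i])=1$ for each $j$. Given $M$ and $x_0$, it generates
\begin{equation}\label{scheme}
x_j=\sum_{i=0}^{j-1}\int_{[0,T_i]}S(t)x_i\,d\mu_{j,i}(t),\qquad j=1,\dots,n,
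\end{equation}
and returns $x_n$. The trajectory $t\mapsto S(t)x_i$ is called \emph{run $i$}.
\end{definition}

There is no bound on the total variation of the measures, so arbitrary extrapolations are included. A Dirac mass selects a point of a run. We set
\[
\cR_n(T):=\inf\ \sup\ \frac{\|M(x_n)\|}{\|x_0-z_*\|}.
\]
The infimum is over the schemes with $n$ runs and budget $T$. The supremum is over all $\cH$, all $M$ satisfying $(\mathcal A)$, all $z_*\in\Zer M$ and all $x_0\neq z_*$. Since runs of length zero are allowed, $\cR_n(T)$ is nonincreasing in $n$.

\subsection{Optimal convergence rates}

\begin{theorem}\label{thm:main}
For $T\geq1$, open loop schemes have the following properties:
\begin{enumerate}
\item\label{m1} (one run) \quad $\frac19T^{-1/2}\leq\cR_1(T)\leq T^{-1/2}$;
\item\label{m2} (lower bound) \quad $\cR_n(T)\geq2^{-17}\,24^{-n}\,T^{-3/4}$ for every $n\geq1$;
\item\label{m3} (upper bound) \quad $\cR_n(T)\leq135\,(0.99)^n\,T^{-3/4}$ for $2\leq n\leq2+5\log_2T$;
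\item\label{m4} (larger exponents) \quad for fixed $p\in\,]3/4,1[$, the least $n$ such that $\cR_n(T)\leq T^{-p}$ is $\Theta(\log T)$ as $T\to+\infty$;
\item\label{m5} (exponent one) \quad $\cR_n(T)=\cO(1/T)$ for some $n=\cO\big((\log T)^2\log\log T\big)$ as $T\to+\infty$.
\end{enumerate}
All the upper bounds are attained with nonnegative weights.
\end{theorem}

Item \ref{m2} is proved in Section \ref{sec:lower}, and items \ref{m3}--\ref{m5} in Section \ref{sec:upper}. The first item only needs an example in dimension three.

\begin{proof}[Proof of Theorem \ref{thm:main}\,\ref{m1}]
The upper bound is \eqref{basic}. Put $\omega=(2T)^{-1/2}$ and define on $\mathbb C\times\R\simeq\R^3$
\[
M(\zeta,\xi)=\Big((\omega^2+\mathrm i\omega)\zeta,\ \xi-\tfrac\omega2\big(\tfrac12-|\zeta|\big)_+\Big).
\]
The map $I-M$ depends on $\zeta$ only. Its squared Lipschitz constant is at most $(1-\omega^2)^2+\omega^2+\omega^2/4\leq1$, because $\omega^2\leq1/2$. Hence $(\mathcal A)$ holds, with $z_*=(0,\omega/4)$.

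Take $x_0=(1,0)$, so that $\|x_0-z_*\|^2\leq33/32$. For $t\leq T$ we have $|\zeta(t)|=e^{-\omega^2t}>1/2$. The trajectory therefore stays in the plane $\xi=0$, and so does $x_1$. On this plane $\|M\|\geq\omega/6$: use the first component if $|\zeta|\geq1/6$, and the second otherwise. Finally, $\frac\omega6\sqrt{32/33}\geq\frac19T^{-1/2}$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We prove a stronger statement, in which the weights no longer appear. The following notion adapts the zero-respecting condition of \cite{CDHS} to whole trajectories.

\begin{definition}
Let $V$ be a finite set, and let $M:\R^V\to\R^V$ be Lipschitz continuous, with flow $S$. A sequence $(x_0,\dots,x_n)$ is a \emph{$T$-chain} if $x_0=0$ and, for each $j\geq1$, every coordinate which vanishes at all the points $S(t)x_i$, $0\leq i<j$, $0\leq t\leq T$, also vanishes at $x_j$.
\end{definition}

\begin{theorem}\label{thm:universal}
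Let $n\geq1$ and $T\geq1$. There exist a finite set $V$, a map $M:\R^V\to\R^V$ and a finite family of weighted Euclidean norms on $\R^V$ with the following properties:
\begin{enumerate}
\item (cocoercivity) $M$ satisfies $(\mathcal A)$ for each norm of the family, and has a unique zero $z_*\neq0$;
\item (residual) for every $T$-chain $(x_0,\dots,x_n)$, some norm of the family satisfies
\[
\|M(x_n)\|\geq2^{-17}\,24^{-n}\,T^{-3/4}\,\|x_0-z_*\| .
\]
\end{enumerate}
\end{theorem}

An open loop scheme started at $0$ generates a $T$-chain, and this chain does not depend on the norm. Theorem \ref{thm:main}\,\ref{m2} is therefore an immediate consequence.

The exponent has a simple origin. The system $\dot y_k=y_{k-1}-y_k$ carries a signal along the coordinates at unit speed, and blurs it over about $\sqrt T$ coordinates in time $T$. A front of height $1$ and width $\sqrt T$ has a residual of order $T^{-1/4}$, while the distance to the equilibrium, on $T$ coordinates, is of order $T^{1/2}$. Averaging can flatten the front. However, a flattened front differs from every state seen so far. A nonlinear function can detect it and launch a new front in unused coordinates.

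\subsection{Networks, sensors and delay lines}

Absolute values of vectors and inequalities between vectors are understood componentwise. A \emph{network of depth $D$} consists of a finite set $V$, a map $U:\R^V\to\R^V$ and a nonnegative $V\times V$ matrix $P$ with row sums at most $1$, such that
\begin{equation}\label{network}
P^D=0,\qquad U([0,1]^V)\subset[0,1]^V,\qquad |U(z)-U(z')|\leq P|z-z'|\quad\text{for all }z,z'.
\end{equation}
We associate with it the operator $M=I-U$ and its flow $S$. A \emph{sensor} is a function $f:\R^V\to[0,1]$ such that $|f(z)-f(z')|\leq q\,|z-z'|$ for all $z,z'$, where $q$ is a nonnegative row vector whose entries have sum at most $1$. The empty network is allowed. It has depth $0$ and its sensors are constants.

For $v\in V$, let $e_v$ be the corresponding unit row vector, let $\mathbf 1$ be the row vector of ones, and define
\[
\pi^v:=\Big(e_v+\frac{\mathbf 1}{|V|}\Big)\sum_{k=0}^{D-1}P^k,\qquad \|z\|_v^2:=\sum_{u\in V}\pi^v_u\,z_u^2 .
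\]
All the weights $\pi_u^v$ are positive.

\begin{lemma}\label{lem:network}
In a nonempty network of depth $D$, the following hold:
\begin{enumerate}
\item\label{n1} $M$ has a unique zero $z_*$, and $z_*\in[0,1]^V$;
\item\label{n2} for every $v\in V$, the operator $M$ satisfies $(\mathcal A)$ for the norm $\|\cdot\|_v$, and $\|z_*\|_v^2\leq2D$;
\item\label{n3} if $f$ is a sensor and $a\geq0$, then $f\circ S(a)$ is a sensor.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{n1} By \eqref{network}, the iterate $U^D$ is constant. Its value $U^D(0)\in[0,1]^V$ is the unique fixed point of $U$.

\ref{n2} We have $\pi^vP=\pi^v-e_v-\mathbf 1/|V|\leq\pi^v$. Since the row sums of $P$ are at most $1$, the Cauchy--Schwarz inequality gives
\[
\|U(z)-U(z')\|_v^2\leq\sum_u\pi_u^v\sum_{u'}P_{uu'}(z_{u'}-z'_{u'})^2\leq\|z-z'\|_v^2 .
\]
The entries of $\pi^v$ have sum at most $2D$, which bounds $\|z_*\|_v^2$.

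\ref{n3} From $e^tS(t)z=z+\int_0^te^uU(S(u)z)\,du$ we see that $\Delta(t):=e^t|S(t)z-S(t)z'|$ satisfies $\Delta(t)\leq|z-z'|+\int_0^tP\Delta(u)\,du$. Substituting this inequality into itself $D$ times yields
\[
|S(t)z-S(t)z'|\leq e^{-t}\sum_{k=0}^{D-1}\frac{t^kP^k}{k!}\,|z-z'| .
\]
The matrix on the right is nonnegative with row sums at most $1$, and the claim follows.
\end{proof}

Let $g$ be a sensor. To \emph{attach a delay line of length $\ell$ with input $g$} means to add coordinates $y_1,\dots,y_\ell$, on which $U$ takes the values $g(z),y_1,\dots,y_{\ell-1}$. The new rows of $P$ are the vector $q$ of the sensor for $y_1$, and the unit vector of $y_{k-1}$ for $y_k$, $k\geq2$. We use the notation $y_0:=g(z)$.

Attaching finitely many lines of length $\ell$, with inputs that are sensors of a network of depth $D$, produces a network of depth $D+\ell$. Indeed, a path in the graph of the new matrix visits at most $\ell$ new coordinates and then at most $D$ old ones. The evolution of the old coordinates is unchanged. In particular, a function $f\circ S(a)$ keeps the same meaning after further lines have been attached.

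\begin{lemma}\label{lem:line}
Consider a delay line of length $\ell$ with input $g$ in a network built by such attachments. Let $v$ be the index of its last coordinate.
\begin{enumerate}
\item\label{l1} (residual) At every point $z$, we have $|y_k-y_l|\leq\sqrt{|k-l|}\;\|M(z)\|_v$ for $0\leq k,l\leq\ell$.
\item\label{l2} (response) Suppose that $0\leq g\leq\theta$ and that $y_1,\dots,y_\ell$ vanish at $x$. Put $\gamma(u)=g(S(u)x)$ for $u\geq0$ and $\gamma(u)=0$ for $u<0$. Then the coordinates $y_k(t)$ of $S(t)x$ satisfy
\begin{equation}\label{response}
\Big|\sum_{k=1}^by_k(t)-\int_{t-b}^t\gamma(u)\,du\Big|\leq\theta\sqrt b\qquad\text{for } t\geq0,\ b=0,\dots,\ell .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l1} For $1\leq k\leq\ell$, the vector $e_vP^{\ell-k}$ is the unit vector of $y_k$. Hence $\pi^v$ gives a weight at least $1$ to each coordinate of the line, and $\|M(z)\|_v^2\geq\sum_{k=1}^\ell(y_k-y_{k-1})^2$. Apply the Cauchy--Schwarz inequality.

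\ref{l2} Solving $\dot y_k=y_{k-1}-y_k$ with zero initial data gives
\[
y_k(t)=\int_0^{+\infty}e^{-u}\frac{u^{k-1}}{(k-1)!}\,\gamma(t-u)\,du .
\]
Let $\Gamma_b$ be a sum of $b$ independent exponential random variables of mean $1$. The sum of the above kernels over $k=1,\dots,b$ equals $\mathbb P(\Gamma_b>u)$, so that
\begin{equation}\label{random}
\sum_{k=1}^by_k(t)=\mathbb E\int_0^{\Gamma_b}\gamma(t-u)\,du .
\end{equation}
The left-hand side of \eqref{response} is thus at most $\theta\,\mathbb E|\Gamma_b-b|\leq\theta\sqrt b$, since $\Gamma_b$ has mean $b$ and variance $b$.
\end{proof}

\subsection{Construction of the operator}\label{sec:construction}

Fix $n\geq1$ and $T\geq1$. Set
\[
L=\big\lceil\sqrt{2^nT}\,\big\rceil+96,\qquad \ell=L^2,\qquad\delta=32L,
\]
and, for $0\leq j\leq n$,
\[
H_j=2^{n-j}T,\qquad\theta_j=12^{-j}.
\]
Then
\begin{equation}\label{sizes}
\ell\geq2^nT+3\delta\qquad\text{and}\qquad L\leq100\sqrt{2^nT}.
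\end{equation}
Let $\cG_j=\{0,\delta,2\delta,\dots\}\cap[0,H_{j+1}]$ for $j<n$, and $\cG_n=\{0\}$.

We build $n+1$ generations of lines, together with finite sets $\cF_j$ of sensors with values in $[0,\theta_j]$. We start from the empty network, and let $\cF_0$ consist of the constant $1$. For $j=0,\dots,n$ we proceed as follows.

\emph{Lines.} For each $f\in\cF_j$ and each $a\in\cG_j$, attach a line of length $\ell$ with input $f\circ S(a)$. We call it the line $(f,a)$. Its input is a sensor of the network built so far, by Lemma \ref{lem:network}\,\ref{n3} (for $j=0$ it is a constant).

\emph{Sensors (for $j<n$).} Fix $f\in\cF_j$. Let
\[
Y_{a,b}:=\frac1\delta\sum_{k=b+1}^{b+\delta}y_k,\qquad\text{where } y_1,\dots,y_\ell\text{ are the coordinates of the line }(f,a),
\]
with the convention $Y_{a,b}:=0$ if $a\notin\cG_j$. For $a\in\cG_j$ define
\begin{equation}\label{test}
f_a:=\frac13\,\Pi_{[0,\theta_j/4]}\Big(\min\big\{Y_{a,a+2\delta},\ Y_{0,0}-Y_{a+\delta,a+\delta}\big\}-\frac{\theta_j}8\Big),
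\end{equation}
where $\Pi$ denotes the projection onto an interval. The coordinates used here exist by \eqref{sizes}. The increment of $f_a$ between two points is at most one third of the sum of the absolute increments of three means of coordinates. Hence $f_a$ is a sensor, with values in $[0,\theta_{j+1}]$. Let $\cF_{j+1}=\{f_a: f\in\cF_j,\ a\in\cG_j\}$.

The final network has depth $D=(n+1)L^2$ and depends only on $n$ and $T$.

The test \eqref{test} is designed as follows. The input of the line $(f,a)$ anticipates $f$ by the time $a$, and reading the line near the position $a$ undoes this anticipation. On a run which starts with empty lines, $Y_{a,a}$ is therefore close to $0$ before the time $a$ and close to $Y_{0,0}$ shortly afterwards. The first term of the minimum can be large only after the time $a+2\delta$, and the second only before it. We shall see that, at a point without steep fronts, both terms are large for a suitable $a$.

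\subsection{Elimination of the runs}\label{sec:elimination}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Take the operator just constructed and the norms $\|\cdot\|_v$, $v\in V$. The first statement follows from Lemma \ref{lem:network}. We have $z_*\neq0$ because its coordinates on the lines of generation $0$ are equal to $1$.

Let $(x_0,\dots,x_n)$ be a $T$-chain. We show that the following property is impossible:
\begin{equation}\label{flat}
\text{at } x_n, \text{ every line satisfies } |y_k-y_l|\leq\theta_n/8\ \text{ whenever } 0\leq k,l\leq\ell \text{ and } |k-l|\leq2\delta .
\end{equation}
Assume \eqref{flat}. We prove by induction on $j=0,\dots,n$ that some $f\in\cF_j$ satisfies
\begin{equation}\label{induction}
f(x_n)=\theta_j\qquad\text{and}\qquad f(S(t)x_i)=0\quad\text{for all } 0\leq i<j,\ 0\leq t\leq H_j .
\end{equation}
For $j=0$, take $f=1$. Now let $j<n$, let $f$ satisfy \eqref{induction}, and write $\theta=\theta_j$.

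\medskip
\noindent\emph{Step 1: the runs $i<j$.} Let $a\in\cG_j$. For $i<j$ and $t\leq H_{j+1}$, the input of the line $(f,a)$ at $S(t)x_i$ is $f(S(t+a)x_i)$. It is zero, because $t+a\leq2H_{j+1}=H_j$. So if this line vanishes at $x_i$, it vanishes at $S(t)x_i$ for all $t\leq H_{j+1}$.

We have $x_0=0$ and $H_{j+1}\geq T$. By the definition of a chain and induction on $i$, the line vanishes at $x_0,\dots,x_j$, and at $S(t)x_i$ for $i<j$ and $t\leq H_{j+1}$. This holds for every $a\in\cG_j$, so \eqref{test} gives
\[
f_a(S(t)x_i)=0\qquad\text{for } a\in\cG_j,\ i<j,\ t\leq H_{j+1}.
\]

\noindent\emph{Step 2: the run $j$.} Put $\varphi(u)=f(S(u)x_j)\in[0,\theta]$. Along run $j$, the line $(f,a)$ starts from zero by Step 1, and has the input $\varphi(u+a)$ at time $u\geq0$. Apply \eqref{response} with $b+\delta$ and with $b$, subtract, and divide by $\delta$. We obtain
\begin{equation}\label{window}
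\Big|Y_{a,b}(S(t)x_j)-\frac1\delta\int_{[t+a-b-\delta,\;t+a-b]\,\cap\,[a,+\infty[}\varphi(u)\,du\Big|\leq\frac{2\theta\sqrt\ell}{\delta}=\frac\theta{16}.
\end{equation}
Let $a\in\cG_j$ and $0\leq t\leq H_{j+1}$.

If $t\leq a+2\delta$, the integral corresponding to $Y_{a,a+2\delta}$ is taken over a null set. Hence $Y_{a,a+2\delta}\leq\theta/16$ at $S(t)x_j$.

If $t>a+2\delta$, then $a+\delta\in\cG_j$. The integrals corresponding to $Y_{0,0}$ and $Y_{a+\delta,a+\delta}$ are both taken over $[t-\delta,t]$. Hence $Y_{0,0}-Y_{a+\delta,a+\delta}\leq\theta/8$ at $S(t)x_j$.

In both cases $f_a(S(t)x_j)=0$.

\medskip
\noindent\emph{Step 3: the choice of $a$.} In this step all quantities are evaluated at $x_n$. On the line $(f,0)$ we have $y_0=f(x_n)=\theta$. Since $\theta_n\leq\theta$, property \eqref{flat} gives $Y_{0,0}\geq7\theta/8$. We may therefore define $a$ as the largest element of $\cG_j$ such that $Y_{a,a}\geq\theta/2$.

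Then $Y_{a+\delta,a+\delta}<\theta/2$, by maximality or by our convention. Moreover $|Y_{a,a+2\delta}-Y_{a,a}|\leq\theta/8$, again by \eqref{flat}. Consequently
\[
Y_{a,a+2\delta}\geq\frac{3\theta}8\qquad\text{and}\qquad Y_{0,0}-Y_{a+\delta,a+\delta}\geq\frac{3\theta}8,
\]
so that $f_a(x_n)=\theta/12=\theta_{j+1}$. With Steps 1 and 2, this shows that $f_a$ satisfies \eqref{induction} at the level $j+1$.

\medskip
\noindent\emph{Step 4: conclusion.} Let $f\in\cF_n$ satisfy \eqref{induction}. The input of the line $(f,0)$ vanishes on the runs $0,\dots,n-1$ up to the time $H_n=T$. As in Step 1, this line vanishes at $x_n$. Thus $y_1=0$ and $y_0=f(x_n)=\theta_n$, which contradicts \eqref{flat}.

Some line therefore violates \eqref{flat}. If $v$ is the index of its last coordinate, Lemma \ref{lem:line}\,\ref{l1} gives
\[
\|M(x_n)\|_v\geq\frac{\theta_n}{8\sqrt{2\delta}}=\frac{12^{-n}}{64\sqrt L}.
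\]
On the other hand, $\|x_0-z_*\|_v\leq\sqrt{2(n+1)}\,L\leq2^{1+n/4}L$ by Lemma \ref{lem:network}\,\ref{n2}. Finally, \eqref{sizes} gives $L^{3/2}\leq2^{10}\,2^{3n/4}\,T^{3/4}$. Combining the three inequalities,
\[
\frac{\|M(x_n)\|_v}{\|x_0-z_*\|_v}\geq\frac{12^{-n}}{2^{7+n/4}L^{3/2}}\geq2^{-17}\,24^{-n}\,T^{-3/4}.\qedhere
\]
\end{proof}

\begin{remark}
The restarts were not assumed to be linear, or even prescribed. Consider any deterministic rule which produces $T$-chains for cocoercive operators on Euclidean spaces, and which commutes with positive rescalings of the individual coordinates. It obeys the same lower bound. Indeed, with $\Lambda_v=\operatorname{diag}(\pi^v)^{1/2}$, the operators $\Lambda_vM\Lambda_v^{-1}$ satisfy $(\mathcal A)$ for the Euclidean norm, and the rule produces for them rescaled copies of a single chain. Examples are coordinatewise medians and coordinatewise Aitken extrapolation, the latter with the convention of keeping the last value when its denominator vanishes.
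\end{remark}

\subsection{Asymptotic rates for a fixed operator}

The rates in \cite{ABN} concern a fixed operator as time tends to infinity. Our lower bounds also hold in this sense.

\begin{corollary}
Fix $n\geq1$. For each $T\geq1$, choose an open loop scheme with $n$ runs and budget $T$, and denote its output by $x^T$. Let $\psi(T)\to+\infty$. There exist a separable Hilbert space, an operator $M$ satisfying $(\mathcal A)$ and an initial point such that
\[
\limsup_{T\to+\infty}\ \psi(T)\,T^{3/4}\,\|M(x^T)\|=+\infty .
\]
If $n=1$, the exponent $3/4$ can be replaced by $1/2$.
\end{corollary}

\begin{proof}
Choose budgets $t_k\to+\infty$ with $\psi(t_k)\geq4^k$. For the scheme with budget $t_k$, take the finite-dimensional example $(\cH_k,M_k,x_0^k)$ given by Theorem \ref{thm:universal}, or by the proof of Theorem \ref{thm:main}\,\ref{m1} if $n=1$. Open loop schemes commute with translations and dilations. We may thus assume that the zero of $M_k$ is the origin and that $\|x_0^k\|=2^{-k}$.

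Since $\|M_k(z)\|\leq2\|z\|$, the operator $M=\bigoplus_kM_k$ is well defined on the Hilbert sum of the $\cH_k$, and it satisfies $(\mathcal A)$. Start from $(x_0^k)_k$. The flow and the schemes act on each summand separately, so $\|M(x^{t_k})\|\geq c\,2^{-k}t_k^{-3/4}$, with $c>0$ independent of $k$. For $n=1$ the same holds with $t_k^{-1/2}$. The conclusion follows.
\end{proof}

\section{Sharpness of the lower bound}\label{sec:upper}

In this section $M$ satisfies $(\mathcal A)$, $z_*\in\Zer M$ and $R=\|x_0-z_*\|$.

\subsection{Two estimates}

Let $K_x(h):=\sup_{0\leq u\leq h}\|S(u)x-x\|$. The flow turns a small displacement over a short time into a small residual.

\begin{lemma}\label{lem:smooth}
For every $x\in\cH$ and $t>0$, we have $\|M(S(t)x)\|\leq2K_x(\sqrt t)/\sqrt t$.
\end{lemma}

\begin{proof}
Put $z(r)=S(r)x$, $h=\sqrt t$ and $K=K_x(h)$. Then
\[
M(z(r))=\frac{z(r)-z(r+h)}h+\frac1h\int_0^h\big(M(z(r))-M(z(r+u))\big)\,du .
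\]
Take norms in $L^2(0,t;\cH)$ with respect to $r$. By \eqref{dissip}, the first term on the right contributes at most $\sqrt t\,K/h=K$, and the second at most $K$. The norm of the left-hand side is at least $\sqrt t\,\|M(z(t))\|$, since the residual is nonincreasing.
\end{proof}

An average has a small displacement. Inequality \eqref{enlarge} below is a continuous form of the transportation formula for enlargements of monotone operators \cite{BSS}, which underlies the ergodic estimates of \cite{MS}.

\begin{lemma}\label{lem:average}
Let $x\in\cH$ and $w>0$, and put
\[
c=A_wx,\qquad \bar v=\frac{x-S(w)x}w,\qquad\varepsilon=\frac{\|x-c\|^2-\|S(w)x-c\|^2}w,\qquad G_w(x)=\frac2w\|x-c\| .
\]
Then $0\leq\varepsilon\leq wG_w(x)^2/4$ and $\|\bar v\|\leq G_w(x)$. Moreover,
\begin{equation}\label{ball}
\|S(u)y-c\|\leq\sqrt{\|y-c\|^2+\varepsilon u}+u\|\bar v\|\qquad\text{for all } y\in\cH,\ u\geq0 .
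\end{equation}
\end{lemma}

\begin{proof}
Let $z(t)=S(t)x$. On $[0,w]$, the means of $z$, $M(z)$ and $\langle M(z),z-c\rangle$ are $c$, $\bar v$ and $\varepsilon/2$. Averaging $\langle M(y)-M(z(t)),y-z(t)\rangle\geq0$ therefore gives
\begin{equation}\label{enlarge}
\langle M(y)-\bar v,\,y-c\rangle\geq-\varepsilon/2\qquad\text{for all }y\in\cH .
\end{equation}
The choice $y=c$ shows that $\varepsilon\geq0$, that is, $\|S(w)x-c\|\leq\|x-c\|$. Hence $\|\bar v\|\leq G_w(x)$. The upper bound on $\varepsilon$ is clear from its definition. By \eqref{enlarge}, the function $r(t)=\|S(t)y-c\|$ satisfies $\frac d{dt}r^2\leq\varepsilon+2\|\bar v\|r$. Thus, for $t\leq u$,
\[
\tfrac12r(t)^2\leq\tfrac12\big(r(0)^2+\varepsilon u\big)+\int_0^t\|\bar v\|\,r(t')\,dt',
\]
and Lemma \ref{lem:GB} in the Appendix gives \eqref{ball}.
\end{proof}

\subsection{Open loop control}

The next lemma shortens the averaging window at a small cost in $G_w$. It applies Browder's anchored contraction \cite{Bro} to an averaging operator.

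\begin{lemma}\label{lem:stage}
Let $x\in\cH$, $w>0$ and let $m\geq1$ be an integer. Put $c=A_wx$, $h=w/4$,
\[
\Phi(y)=\frac{c+mA_hy}{1+m},\qquad\nu(m)=1+\big\lceil m\log_2(2m^2)\big\rceil,\qquad x'=\Phi^{\nu(m)-1}(c).
\]
Then $G_h(x')\leq(1+1/m)^2\,G_w(x)$.
\end{lemma}

\begin{proof}
The map $\Phi$ is a contraction with constant $(1+1/m)^{-1}$. Let $y$ be its fixed point, and set $d=\|y-A_hy\|$ and $d_0=hG_w(x)/2$. Since $y-c=m(A_hy-y)$, we have $\|y-c\|=md$ and $\|A_hy-c\|=(m+1)d$. Average \eqref{ball} over $u\in[0,h]$. Using the concavity of the square root, $\varepsilon\leq hG_w(x)^2$ and $\|\bar v\|\leq G_w(x)$, we obtain
\[
(m+1)d\leq\sqrt{m^2d^2+2d_0^2}+d_0 .
\]
If $d>d_0$, the square root is at most $md+d_0^2/(md)\leq md+d_0/m$. So $d\leq(1+1/m)d_0$ in all cases.

Since $(1+1/m)^m\geq2$, we have $\|x'-y\|\leq2^{-(\nu(m)-1)/m}\,md\leq d/(2m)$. As $I-A_h$ is $2$-Lipschitz continuous,
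\[
\|x'-A_hx'\|\leq(1+1/m)\,d\leq(1+1/m)^2d_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,\ref{m3}--\ref{m5}]
Take an integer $k\geq0$ with $2^k\leq T^{1/4}$, and integers $m_1,\dots,m_k\geq1$. Put
\[
B=2+\sum_{j=1}^k4^{-j}\nu(m_j),\qquad Q=\prod_{j=1}^k\Big(1+\frac1{m_j}\Big)^2,\qquad w=\frac TB,\qquad w_j=4^{-j}w .
\]
Let $\xi_0=x_0$, and obtain $\xi_j$ from $\xi_{j-1}$ by Lemma \ref{lem:stage}, with window $w_{j-1}$ and parameter $m_j$. Let $c_j=A_{w_j}\xi_j$, and return $S(w)c_k$.

Computing $c_0$ takes one run of length $w$. Passing from $c_{j-1}$ to $c_j$ takes $\nu(m_j)$ runs of length $w_j$. With the final run, this is an open loop scheme with nonnegative weights, budget $T$ and $2+\sum_j\nu(m_j)$ runs.

We have $G_w(x_0)\leq4R/w$, hence $G:=G_{w_k}(\xi_k)\leq4RQ/w$. By \eqref{ball} with $y=c_k$, we have $K_{c_k}(u)\leq\frac G2\sqrt{w_ku}+Gu$. Lemma \ref{lem:smooth} now gives
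\begin{equation}\label{general}
\|M(S(w)c_k)\|\leq G\,\big(2^{-k}w^{1/4}+2\big)\leq12\,B\,Q\,2^{-k}\,T^{-3/4}R ,
\end{equation}
where the last inequality uses $B\geq1$ and $T^{-1}\leq2^{-k}T^{-3/4}$.

\ref{m3} Take $m_j=4$, so that $\nu(m_j)=21$ and $B\leq9$. Take $k=\lfloor(n-2)/21\rfloor$, which is at most $\frac14\log_2T$. The scheme has at most $n$ runs, and \eqref{general} gives $\cR_n(T)\leq108\,(25/32)^kT^{-3/4}$. To conclude, note that $25/32<0.99^{21}$, that $21k\geq n-22$, and that $108\cdot0.99^{-22}<135$.

\ref{m4} By \ref{m2}, the inequality $\cR_n(T)\leq T^{-p}$ forces $24^n\geq2^{-17}T^{p-3/4}$. Conversely, take $k=\lfloor\frac14\log_2T\rfloor$ and $m_j=m$, where $m$ is so large that $\eta:=\frac12\log_2(1+1/m)<1-p$. There are $\cO(\log T)$ runs, $B$ is bounded in terms of $m$, and \eqref{general} is at most $24B\,T^{-1+\eta}R$. This is smaller than $T^{-p}R$ for large $T$.

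\ref{m5} Take the same $k$, and $m_j=\min\{j^2,k\}$. Then $\sum_j1/m_j\leq1+\pi^2/6$, and both $B$ and $Q$ are bounded by absolute constants. The number of runs is $\cO(k^2\log k)$.
\end{proof}

\subsection{Closed loop control}

The lower bound depends on the restarts being deterministic and independent of the norm. A single decision which uses the norm, or a single random choice, is enough to escape it.

\begin{proposition}\label{prop:closed}
Let $T\geq1$, $w=T^{3/4}$ and $z(t)=S(t)A_Tx_0$. Put
\[
c(t)=A_wz(t),\qquad\varepsilon(t)=\frac{\|z(t)-c(t)\|^2-\|z(t+w)-c(t)\|^2}w .
\]
If $t_*$ minimizes $\varepsilon$ on $[0,T]$, then $\|M(S(T)c(t_*))\|\leq24\,R\,T^{-7/8}$. The same bound holds in expectation if $t_*$ is uniformly distributed on $[0,T]$. Both procedures use three runs, of total length at most $4T$.
\end{proposition}

\begin{proof}
Since $G_T(x_0)\leq4R/T$ and $w\leq T$, Lemma \ref{lem:average} gives $K_{z(0)}(w)\leq6R\sqrt{w/T}=6RT^{-1/8}$. The variance $W(t)=\frac1w\int_t^{t+w}\|z(u)-c(t)\|^2du$ satisfies $\dot W=-\varepsilon$ and $W(0)\leq K_{z(0)}(w)^2$. So the mean of $\varepsilon$ on $[0,T]$ is at most $36R^2T^{-5/4}$. Also, $\|z(t)-z(t+w)\|/w\leq6RT^{-7/8}$ for every $t$. By \eqref{ball} and Lemma \ref{lem:smooth},
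\[
\|M(S(T)c(t))\|\leq2T^{-1/4}\sqrt{\varepsilon(t)}+12RT^{-7/8}.
\]
Both claims follow, the second by Jensen's inequality.
\end{proof}

In particular, for fixed $n\geq3$ and large $T$, the family of norms in Theorem \ref{thm:universal} cannot be replaced by one norm.

\section{Discrete case}\label{sec:discrete}

The explicit step $F=I-\frac12M$ is firmly nonexpansive, and every firmly nonexpansive map with a fixed point has this form for some $M$ satisfying $(\mathcal A)$. Equivalently, $z_{k+1}=F(z_k)$ is the proximal point algorithm with constant step size for a maximally monotone operator. A \emph{discrete open loop scheme with $n$ runs of length $N$} generates
\[
x_j=\sum_{i=0}^{j-1}\sum_{k=0}^N\mu_{j,i,k}\,F^k(x_i),\qquad j=1,\dots,n,
\]
where the real coefficients $\mu_{j,i,k}$ are prescribed and have sum $1$ for each $j$.

\begin{theorem}\label{thm:discrete}
Let $N\geq1$ be an integer.
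\begin{enumerate}
\item\label{d1} (lower bound) For every discrete open loop scheme with $n$ runs of length $N$, there exist a firmly nonexpansive map $F$ on a finite-dimensional Hilbert space, with a unique fixed point $z_*$, and a point $x_0\neq z_*$, such that
\[
\|x_n-F(x_n)\|\geq2^{-18}\,24^{-n}\,N^{-3/4}\,\|x_0-z_*\| .
\]
\item\label{d2} (two runs attain the exponent) Let $F$ be firmly nonexpansive with a fixed point $z_*$. The points $x_1=\frac1N\sum_{k=1}^NF^k(x_0)$ and $x_2=F^N(x_1)$ satisfy $\|x_2-F(x_2)\|\leq10\,N^{-3/4}\|x_0-z_*\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item \ref{d2} is proved in the Appendix. For \ref{d1}, we repeat Section \ref{sec:lower} with $T=N$, $F=\frac12(I+U)$ and $S(t):=F^{\lfloor2t\rfloor}$. We have $S(a)S(t)=S(t+a)$ for every integer $a\geq0$, and the elements of $\cG_j$ are integers. The times $t\in\frac12\mathbb N$ exhaust each run, so only these need to be considered. The old coordinates still evolve independently of the attached lines, and a line with zero input and zero initial data still remains zero. Apart from these facts, Subsections \ref{sec:construction} and \ref{sec:elimination} use the dynamics only through Lemma \ref{lem:network}\,\ref{n3} and \eqref{response}.

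Lemma \ref{lem:network}\,\ref{n3} remains true because $|F^k(z)-F^k(z')|\leq\big(\frac{I+P}2\big)^k|z-z'|$.

To check \eqref{response} at $t=r/2$, write $\gamma_i=g(F^i(x))$ for $i\geq0$ and $\gamma_i=0$ for $i<0$, so that $\gamma(u)=\gamma_{\lfloor2u\rfloor}$. One iteration replaces $y_k$ by $(y_k+y_{k-1})/2$. Let $X_k$ be the number of tosses of a fair coin needed to obtain $k$ heads. By induction on $r$,
\[
y_k(t)=\sum_{i\geq1}\mathbb P(X_k=i)\,\gamma_{r-i}.
\]
Toss $i$ is one of the first $b$ heads exactly when it is a head and $X_b\geq i$. Hence $\sum_{k=1}^b\mathbb P(X_k=i)=\frac12\mathbb P(X_b\geq i)$, and
\[
\sum_{k=1}^by_k(t)=\frac12\,\mathbb E\sum_{i=1}^{X_b}\gamma_{r-i}=\mathbb E\int_0^{X_b/2}\gamma(t-u)\,du .
\]
This is \eqref{random} with $X_b/2$ in place of $\Gamma_b$. Since $X_b/2$ has mean $b$ and variance $b/2$, inequality \eqref{response} holds.

Theorem \ref{thm:universal} is therefore valid for the discrete dynamics. The scheme started at $0$ generates a chain, and $x_n-F(x_n)=\frac12M(x_n)$.
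\end{proof}

\section{Conclusion and perspectives}

For general cocoercive operators, open loop averaging of one trajectory leaves the exponent obtained in \cite{ABN} unchanged. One restart raises it from $1/2$ to $3/4$, that is, from $s^{-1}$ to $s^{-3/2}$ in the quadratic time scale. Any larger exponent requires at least a logarithmic number of prescribed restarts, whatever the signs and sizes of the weights. The obstruction does not occur for affine operators, where one average gives the exponent $1$, or for gradients, where the flow itself does \cite{ABN}.

Three questions remain. The factor gained per additional run is only located between $1/24$ and $0.99$. The number of runs needed for the exact order $1/T$ lies between $\log T$ and $(\log T)^2\log\log T$, up to constants. Finally, the dimension of our operator grows with $n$ and $T$, and we do not know the optimal open loop exponent for three or more runs in a fixed dimension.

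\section{Appendix}

\subsection{An auxiliary result}

We used the following Gronwall type inequality \cite[Lemme A.5]{Bre}.

\begin{lemma}\label{lem:GB}
Let $g:[0,u]\to[0,+\infty[$ be integrable and let $r_0\geq0$. If a continuous function $r:[0,u]\to\R$ satisfies $\frac12r(t)^2\leq\frac12r_0^2+\int_0^tg\,r$ on $[0,u]$, then $|r(t)|\leq r_0+\int_0^tg$ on $[0,u]$.
\end{lemma}

\subsection{Remaining proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}\,\ref{d2}]
Put $R=\|x_0-z_*\|$, $z_k=F^k(x_0)$, $c=x_1$, $u_k=F^k(c)$ and $r_k=u_k-u_{k+1}$. The points $z_k$ and $u_k$ lie within distance $R$ of $z_*$. Firm nonexpansiveness gives
\[
\langle r_k-(z_{i-1}-z_i),\,u_{k+1}-z_i\rangle\geq0 .
\]
Average this over $i=1,\dots,N$, and use $2\langle z_{i-1}-z_i,z_i-c\rangle\leq\|z_{i-1}-c\|^2-\|z_i-c\|^2$. We get
\[
\langle r_k,u_{k+1}-c\rangle\geq\frac{\langle z_0-z_N,u_{k+1}-c\rangle}N-\frac{\|z_0-c\|^2}{2N}\geq-\frac{6R^2}N .
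\]
Hence $\|u_{k+1}-c\|^2\leq\|u_k-c\|^2+12R^2/N$. With $h=\lceil\sqrt N\rceil\leq2\sqrt N$, it follows that
\[
K:=\max_{0\leq i\leq h}\|u_i-u_0\|\leq\sqrt{24}\,R\,N^{-1/4}.
\]
Firm nonexpansiveness also gives $\|u_{k+1}-u_{k+i+1}\|^2+\|r_k-r_{k+i}\|^2\leq\|u_k-u_{k+i}\|^2$. For $i\leq h$ we deduce that $\|u_k-u_{k+i}\|\leq K$ and $\sum_k\|r_k-r_{k+i}\|^2\leq K^2$. Now take $\ell^2$ norms over $k=0,\dots,N-1$ in the identity
\[
r_k=\frac{u_k-u_{k+h}}h+\frac1h\sum_{i=0}^{h-1}(r_k-r_{k+i}).
\]
Since $\|r_k\|$ is nonincreasing, we obtain $\sqrt N\,\|r_N\|\leq\sqrt N\,K/h+K\leq2K$. Therefore $\|x_2-F(x_2)\|=\|r_N\|\leq10\,R\,N^{-3/4}$.
\end{proof}

\end{document}
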